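\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CK}{\mathsf{C}_K}

\title{The Price of Information-Based Experimental Design\\ under Partial Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experiment can be highly informative about a structural label and still allow few labels to be validly excluded. Fotias proved such a separation for several standard design criteria. We extend it to all Bayesian expected utilities and determine its worst-case size. With $K$ structural families, false-exclusion tolerance $\alpha$ and nuisance-tail level $\delta$, we construct one library in which every Bayesian utility is maximized by an experiment that needs $c(\alpha,\delta)K-1$ or more candidates on average, although another experiment needs only one. The explicit constant $c(\alpha,\delta)$ is optimal, and expected information gain attains it asymptotically. For $\alpha\le1/2$ it is at least $1/4$, even under nuisance-average validity, where the earlier separation vanishes. We then ask how much stronger a comparison must be to protect resolution. Blackwell dominance under every nuisance prior permits a ratio of exact order $K/\sqrt{1+\delta K}$, for $\alpha$ and $\delta$ bounded away from one. If the nuisance prior may also depend on the family, the loss is at most $\alpha$ candidates.
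\end{abstract}

\section{Introduction}

Experiments are often chosen for the information they are expected to give, and then used to rule out competing explanations. The second task has its own measure of success. Suppose that the structural label is
\[
M\in[K]=\{1,\ldots,K\},
\]
and that the observation $Y$ also depends on an unobserved nuisance state $Z$. After seeing $Y$, the analyst reports a nonempty set $\Gamma\subseteq[K]$. Each family, when true, may be excluded with probability at most $\alpha$, on average over its worst $\delta$-fraction of nuisance states. Resolution-Aware Experimental Design (RAED), introduced by Fotias \cite{fotias}, scores an experiment $e$ by the smallest expected size $V_e^\star(\alpha,\delta)$ of such a set.

The main theorem of \cite{fotias} shows that the two objectives can disagree. A cyclically aliased experiment is preferred to a reference experiment by expected information gain (EIG), by Bayes classification, and by the Blackwell order after nuisance averaging. Yet its RAED value can be larger by a factor of at least
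\begin{equation}
K\min\left\{1-\alpha,\frac{1-\delta}{1+\delta}\right\}.
\label{eq:old}
\end{equation}
That result leaves open whether a better utility would avoid the failure, how large the failure can be, and what happens at $\delta=1$. It also covers only one robust criterion, a limitation noted in \cite[Corollary~4.2]{fotias}.

We answer these questions in the setting of that theorem. Put $\bar\alpha=\max\{\alpha,1/2\}$ and
\begin{equation}
c(\alpha,\delta)=
\begin{cases}
1-\max\{\alpha,\delta\},&\delta\le\bar\alpha,\\[1mm]
\bar\alpha(1-\bar\alpha)/\delta,&\delta>\bar\alpha.
\end{cases}
\label{eq:c}
\end{equation}
For $\alpha\le1/2$, this constant passes from $1-\alpha$ through $1-\delta$ to $1/(4\delta)$ as $\delta$ increases. Table~\ref{tab:summary} collects the results.

\begin{table}[H]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\toprule
Basis for preferring an experiment & Worst-case ratio of RAED values\\
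\midrule
Best Bayesian utility & between $c(\alpha,\delta)K-1$ and $c(\alpha,\delta)K+2$\\
Structural EIG & $(c(\alpha,\delta)+o(1))K$\\
Best nuisance-robust utility, $\delta>0$ & $(c(\alpha,1)+o(1))K$\\
\midrule
Dominance under the declared nuisance prior & $\min\{K(1-\alpha),\,K-(K-1)\delta\}$\\
Dominance under every nuisance prior & $\Theta\bigl(K/\sqrt{1+\delta K}\bigr)$\\
Dominance under every family-dependent prior & at most $1+\alpha$\\
\bottomrule
\end{tabular}
\caption{\textbf{Resolution lost by following information.} The $o(1)$ terms refer to $K\to\infty$ with $(\alpha,\delta)$ fixed. The $\Theta$ bound is uniform for $\alpha$ and $\delta$ bounded away from one.}
\label{tab:summary}
\end{table}

The paper makes three contributions.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A separation against every Bayesian utility.} One library defeats every prior and every loss function on $(M,Z)$. The gap is linear in $K$ at each $\delta\in[0,1]$.
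\item \textbf{Matching upper bounds.} A simple set-valued loss attains the lower bound to within an additive constant, and EIG attains it asymptotically. We also find the optimal constant for utilities made robust to the nuisance prior.
\item \textbf{The comparison needed to protect resolution.} For fixed $0<\delta<1$, three successively stronger Blackwell comparisons allow ratios of order $K$, $\sqrt K$ and $1$.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:criteria} and~\ref{sec:orders} give the constructions and theorems. Complete proofs are in the appendices.

\section{Related Work}
\label{sec:related}

\paragraph{Resolution-aware design.}
The RAED objective, the aliasing mechanism, and monotonicity under a common garbling are due to Fotias \cite{fotias}. We reuse two of that paper's arguments: restoring validity by randomly enlarging the candidate set (Theorem~C.1 there), and bounding set size through a nuisance region that imitates the predictive law (Theorem~C.4). Optimizing its exact cyclic formula already improves the coefficient in \eqref{eq:old} to $1-\max\{\alpha,\delta\}$. For $\delta\le\bar\alpha$, we add that this coefficient applies to every utility and is optimal. For $\delta>\bar\alpha$, our coefficient is also strictly larger.

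\paragraph{Bayesian and robust design.}
Valuing an experiment by expected posterior uncertainty goes back to Lindley \cite{lindley} and DeGroot \cite{degroot}; Ginebra \cite{ginebra} gives an axiomatic account. Robust versions use ambiguity sets of priors \cite{go} or Sibson's mutual information \cite{abdulsamad}. Kerrigan, Huang and Rainforth \cite{kerrigan} point out that such criteria let the final action depend on the adversary's model, and propose fixing the action rule first. Our results quantify the loss when the final action is a set that must be valid for each family.

\paragraph{Set size and information.}
Pratt \cite{pratt} expressed the expected size of a confidence set through false-coverage probabilities, and Sadinle, Lei and Wasserman \cite{sadinle} studied the smallest sets with classwise coverage. Our familywise reduction follows this approach. We also use Fano's inequality for lists \cite[Appendix~3.E]{raginsky}, which Correia et al.\ \cite{correia} applied to prediction sets. Zhang and Bates \cite{zhang} relate set size and miscoverage to generalized entropies. The size-plus-miscoverage loss used below is of this familiar kind; the new statement about it is its worst-case optimality for experiment selection.

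\paragraph{Comparison of experiments with nuisance parameters.}
Goel and DeGroot \cite{goel} introduced a marginal Bayesian version of Blackwell's order \cite{blackwell}. Dominance under every nuisance prior is the prior-by-prior dominance of Wang \cite{wang}. We know of no earlier determination of what this order implies for the size of valid candidate sets.

\section{The Resolution Problem}
\label{sec:setting}

\subsection{Experiments, rules, and validity}

Throughout,
\[
K\ge2,\qquad 0<\alpha<1-\frac1K,\qquad 0\le\delta\le1,
\]
and logarithms are natural. As in \cite[Theorem~4.1]{fotias}, all spaces are finite, $M$ is uniform, and one nuisance law $\mu$ on a set $\cZ$ is used for both validity and efficiency. An experiment $e$ specifies observation laws $P^e_{k,z}$. For a law $p$ on $\cZ$, write
\[
P^e_{k,p}=\sum_zp(z)P^e_{k,z},\qquad Q_e=\frac1K\sum_kP^e_{k,\mu}.
\]
We write $P(\phi)$ for the expectation of $\phi$ under $P$. Unless stated otherwise, $Z\sim\mu$ independently of $M$.

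A \emph{rule} returns a random nonempty set $\Gamma$ given $Y$. It has inclusion probabilities $g_k(y)=\Pr\{k\in\Gamma\mid Y=y\}$ and expected size $J_e(g)=\sum_kQ_e(g_k)$. We use the dual form of the Tail risk \cite[Proposition~D.2]{fotias}:
\[
\rho_k(g)=\max_{p\in\cP_\delta}P^e_{k,p}(1-g_k),
\qquad
\cP_\delta=\{p\text{ a law on }\cZ:\ \delta p\le\mu\}.
\]
A rule is \emph{valid} if $\rho_k(g)\le\alpha$ for all $k$. This is pointwise validity at $\delta=0$ and nuisance-average validity at $\delta=1$. The value $V_e^\star=V_e^\star(\alpha,\delta)$ is the minimum of $J_e$ over valid rules.

Two elementary facts will be used repeatedly. First, adding label $k$ to $\Gamma$ with probability $t$, independently of everything else, multiplies its exclusion probabilities by $1-t$ and increases $J_e$ by at most $t$. Second, a suitable mixture of a uniform singleton and the full set gives
\begin{equation}
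1\le V_e^\star\le K(1-\alpha).
\label{eq:trivial}
\end{equation}

\subsection{Garbling and the cyclic separation}

A channel $(P_k)_k$ \emph{dominates} $(P'_k)_k$ if $P'_k=P_kG$ for all $k$ and some Markov kernel $G$. Dominance is strict if the reverse relation fails. Experiment $e'$ is a \emph{common garbling} of $e$ if one kernel gives $P^{e'}_{k,z}=P^e_{k,z}G$ for all $(k,z)$.

Let $\CK(q)$ be the $K$-ary symmetric channel with error probability $q$. The reference experiment $e_R$ passes $M$ through $\CK(\alpha)$ at every nuisance state. The rule $\Gamma=\{Y\}$ shows that $V^\star_{e_R}=1$. By \cite[Theorem~4.1]{fotias}, for each $0<\varepsilon<\alpha$ there is an experiment $e_I$ whose nuisance-averaged channel dominates $\CK(\alpha)$ and for which
\begin{equation}
V^\star_{e_I}=\max\left\{1,\ \min\left[K(1-\alpha),\ K-(K-1)\frac{\alpha\delta}{\varepsilon}\right]\right\}.
\label{eq:cyclic}
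\end{equation}
We need this formula only for the lower bound in Theorem~\ref{thm:orders}(i).

\section{Design Criteria and Structural Resolution}
\label{sec:criteria}

\subsection{Regular criteria and their price}

A \emph{criterion} $U$ assigns a real number to each experiment, and may depend on $K,\alpha,\delta,\cZ$ and $\mu$. A \emph{revealed mixture} of experiments $e_i$ draws $i$ independently of $(M,Z)$, runs $e_i$, and reports both $i$ and the observation. Call $U$ \emph{regular} if
\begin{enumerate}[label=(R\arabic*)]
\item $U(e')\le U(e)$ whenever $e'$ is a common garbling of $e$;
\item $U(e)\le\max_iU(e_i)$ whenever $e$ is a revealed mixture of the $e_i$.
\end{enumerate}

A \emph{Bayesian utility} is the expectation of a convex function of the posterior of $(M,Z)$, computed under an arbitrary prior on $(M,Z)$. Examples are structural EIG $I(M;Y)$, full-latent EIG $I((M,Z);Y)$, and the negative Bayes risk of any decision problem with bounded loss. Bayesian utilities satisfy (R1) by Jensen's inequality and are affine under revealed mixtures, so they are regular. Increasing transformations and suprema preserve regularity. Hence Sibson's mutual information and channel capacity are regular too.

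The \emph{price} of $U$ is
\[
\Lambda(U)=\sup\ \frac{V^\star_{\hat e}}{\min_{e\in\cE}V^\star_e},
\]
where the supremum runs over $(\cZ,\mu)$, finite libraries $\cE$, and maximizers $\hat e$ of $U$ in $\cE$.

\subsection{A separation against every regular criterion}

The construction concentrates a small total error on part of the latent space, and offers the designer every placement of that part. Choose $m\in[K]$, put $f=m/K$, and choose a rational number
\[
0<d<\min\{1,\alpha/f\}.
\]
Take $n$ with $dn$ an integer, and let $Z=(Z_1,Z_2)$ be uniform on $[n]\times\mathbb Z_K$. For $F\subseteq[K]$ of size $m$ and $D\subseteq[n]$ of size $dn$, experiment $e_{F,D}$ reports $(Y_1,Y_2)$. Here $Y_2=M+Z_2\pmod K$. If $M\in F$ and $Z_1\in D$, then $Y_1$ is a fresh draw from
\[
q_F(y)=\frac{1-d\,\ind\{y\in F\}}{K(1-fd)},\qquad y\in[K].
\]
Otherwise $Y_1=M$. Let $\cA$ be the set of all $e_{F,D}$, and let $\cE=\cA\cup\{e_R\}$.

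\begin{theorem}[Universal aliasing separation]
\label{thm:universal}
For every $(K,\alpha,\delta)$, the parameters $m$ and $d$ can be chosen so that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every $e\in\cA$ identifies $M$ at each fixed nuisance state, and is strictly preferred to $e_R$ by structural EIG, full-latent EIG and Bayes classification. If $\delta\le\bar\alpha$, its nuisance-averaged channel also strictly dominates that of $e_R$.
\item Every regular criterion attains its maximum over $\cE$ in $\cA$. A Bayesian utility has all its maximizers in $\cA$, unless it values every member of $\cE$ the same as observing nothing.
\item $V^\star_{e_R}(\alpha,\delta)=1$, whereas
\[
V^\star_e(\alpha,\delta)\ge c(\alpha,\delta)K-1\qquad\text{for every }e\in\cA.
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:universal}.}
Choosing $(F,D)$ at random spreads the error evenly, and the resulting experiment can be garbled into $e_R$. A regular criterion must therefore value some fixed placement at least as highly as $e_R$. Under any fixed placement, each family in $F$ reproduces the predictive law $Q_e$ on a nuisance region of mass $d$. Validity then forces that family into a constant fraction of all reported sets. Appendix~\ref{app:universal} gives the details.

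\subsection{Criteria that attain the bound}

Let $U_{\rm set}$ be the Bayesian utility
\[
U_{\rm set}(e)=-\min_{\text{rules}}\ \E\left[|\Gamma|-1+\frac1\alpha\ind\{M\notin\Gamma\}\right].
\]
It does not depend on $\delta$.

\begin{theorem}[Optimal price of a regular criterion]
\label{thm:price}
With $c=c(\alpha,\delta)$,
\[
cK-1\le\inf_{U\ \mathrm{regular}}\Lambda(U)\le\Lambda(U_{\rm set})\le cK+2.
\]
For $K\ge3$, structural EIG satisfies
\[
cK-1\le\Lambda(\mathrm{EIG})\le cK\,\frac{\log K+1/\alpha}{\log K-\log\log K}+\frac K{\log K}.
\]
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:price}.}
If the library contains an experiment with good resolution, the selected experiment admits a rule with small sets and small average error. We make this rule valid by adding each label with a probability determined by its error. The worst allocation of error among families costs exactly the coefficient $c$. See Appendix~\ref{app:price}.

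\medskip
Taking a worst case over nuisance priors can destroy (R2). However, if the structural prior is held fixed, this operation changes nothing when $\cZ$ is a single point. That is enough for a linear lower bound. For $\mathbf p=(p_1,\ldots,p_K)$, let $I_{\mathbf p}(M;Y)$ denote mutual information when $Z\sim p_k$ given $M=k$.

\begin{corollary}[Optimal price of nuisance-robust criteria]
\label{cor:robust}
Suppose that $U$ satisfies (R1) and (R2) whenever $|\cZ|=1$. Then, for every $\delta$,
\[
\Lambda(U)\ge c(\alpha,1)K-1.
\]
For fixed $\alpha$ and $\delta>0$, the criterion $U_{\rm rob}=\min_{\mathbf p\in\cP_\delta^K}I_{\mathbf p}(M;Y)$ has price $(c(\alpha,1)+o(1))K$.
\end{corollary}

For example, at $\alpha=\delta=0.05$, robustness to the nuisance prior lowers the optimal coefficient from $0.95$ to $0.25$. The proof is in Appendix~\ref{app:robust}.

\section{Informativeness across Nuisance Priors}
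\label{sec:orders}

A common garbling never improves resolution \cite[Proposition~4.3]{fotias}. We now consider three weaker comparisons. Each requires $(P^e_{k,p_k})_k$ to dominate $(P^{e'}_{k,p_k})_k$ for certain $\mathbf p$, through a kernel that may depend on $\mathbf p$:
\[
\begin{array}{ll}
e\succeq_{\rm avg}e' & \text{for }\mathbf p=(\mu,\ldots,\mu);\\[1mm]
e\succeq_{\rm all}e' & \text{for }\mathbf p=(p,\ldots,p)\text{ and every law }p\text{ on }\cZ;\\[1mm]
e\succeq_{\rm fam}e' & \text{for every }\mathbf p.
\end{array}
\]
Let $\Lambda_{\rm avg}$, $\Lambda_{\rm all}$ and $\Lambda_{\rm fam}$ be the suprema of $V^\star_e/V^\star_{e'}$ over all $(\cZ,\mu)$ and all pairs so ordered.

The cyclic construction fails the second comparison, because it is uninformative under the uniform nuisance prior. We need an experiment that stays informative under every prior. For $\delta<1$, set
\begin{equation}
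s=\max\left\{1,\left\lceil\frac{2\delta K}{1+\delta}\right\rceil\right\},\qquad
\kappa=\frac{1-\alpha}4,\qquad
\eta=\frac\kappa{4\sqrt s},\qquad
\lambda=\frac\alpha{1-\eta}<1.
\label{eq:parameters}
\end{equation}
Under $\mu$, the nuisance is a special state $\circ$ with probability $(1-\delta)/2$, and otherwise a uniform $s$-subset $S$ of $[K]$. Let $u$ and $u_S$ be the uniform laws on $[K]$ and on $S$.

The \emph{masking experiment} $e_A$ reports $M$ as a clear label, except in two cases, where it reports a masked pair.
\begin{itemize}
\item If $Z=\circ$, then with probability $\kappa$ it reports $(M,B)$, where $B$ is a fresh uniform $(s-1)$-subset of $[K]$.
\item If $Z=S\ni M$, then with probability $\lambda$ it reports $(\widetilde M,S\setminus\{M\})$, where $\widetilde M$ is a fresh draw from $u$.
\end{itemize}
The report does not say which case occurred. At each fixed nuisance state, it determines $M$.

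The \emph{decoy experiment} $e_D$ reports the unordered set $\{M',M''\}$, whose entries are independent given $(M,Z)$. The label $M'$ equals $M$ with probability $1-\alpha$ and is otherwise drawn from $u$. The decoy $M''$ has law $r_Z$, where $r_\circ=u$ and $r_S=(u+u_S)/2$.

\begin{theorem}[Resolution under three Blackwell comparisons]
\label{thm:orders}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\Lambda_{\rm avg}=\min\{K(1-\alpha),\,K-(K-1)\delta\}$.
\item For $\delta<1$, experiment $e_A$ strictly dominates $e_D$ under every common nuisance prior, and
\[
\frac{(1-\alpha)^2(1-\delta)^2}{725}\,\frac K{\sqrt{1+\delta K}}
\le\frac{V^\star_{e_A}}{V^\star_{e_D}}
\le\Lambda_{\rm all}\le\frac{4K}{\sqrt{1+\delta K}}.
\]
\item If $e\succeq_{\rm fam}e'$, then $V^\star_e\le V^\star_{e'}+\alpha$. In particular, $\Lambda_{\rm fam}\le1+\alpha$.
\end{enumerate}
\end{theorem}

By part~(ii), every worst-case structural utility over any set of product priors on $(M,Z)$ values $e_A$ at least as highly as $e_D$. The ratio of their RAED values is nevertheless of order $K$ under pointwise validity, and of order $\sqrt K$ at each fixed $0<\delta<1$.

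\paragraph{Proof sketch of Theorem~\ref{thm:orders}.}
Validity for family $k$ concerns an adverse nuisance law, while the cost of including $k$ falsely is measured under $\mu$. A family-dependent prior represents both at once, which gives (iii). A common prior must mix them. Giving $\mu$ weight $t$ inflates false inclusions by at most $1/(t\delta)$ and requires a validity repair costing $tK$. Balancing these terms gives the square root.

For the lower bound, the masking probability $\lambda$ exceeds $\alpha$ by a relative amount $\eta$, which forces sets of size of order $\eta K$. The main step is to simulate $e_D$ from $e_A$ under an arbitrary prior. Only families that almost always lie in $S$ cause difficulty. The absence of such a family from the reported subset is evidence that it is the true one, and this evidence is enough to absorb the excess. Appendix~\ref{app:orders} constructs the kernel explicitly.

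\medskip
If the reference experiment must be the symmetric channel, the square-root law holds even at $\delta=0$, with an explicit sharp constant.

\begin{proposition}[Sharp constant for the symmetric reference]
\label{prop:symmetric}
For fixed $\alpha$, as $K\to\infty$,
\[
\sup\{V^\star_e(\alpha,0):\ e\succeq_{\rm all}e_R\}=(2+o(1))\sqrt{\alpha K},
\]
where the supremum also runs over $(\cZ,\mu)$.
\end{proposition}

\section{Discussion}

The separation in Theorem~\ref{thm:universal} comes from the way experiments mix. A regular criterion never values a lottery over experiments above its best component. RAED can value the lottery far more highly, because it spreads errors over families and nuisance states. Changing the prior or the loss cannot remove this difference. Theorem~\ref{thm:price} shows that, to leading order, EIG suffers from it no more than any other regular criterion.

These are worst-case statements about finite models with uniform structural weights and a common validity and efficiency measure. They do not predict the gap in a particular application. The library in Theorem~\ref{thm:universal} is large, although two experiments suffice for the criteria in part~(i). The constant $725$ is not optimized, so that lower bound is informative only for large $K$. We have not determined the leading constant of $\Lambda_{\rm all}$ or its exact dependence on $1-\alpha$ and $1-\delta$.

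\section{Conclusion}

Every Bayesian design utility can lose a factor of $c(\alpha,\delta)K-1$ in valid structural resolution, and this bound is tight up to an additive constant. For $\alpha$ and $\delta$ bounded away from one, dominance under every nuisance prior leaves a worst-case factor of order $K/\sqrt{1+\delta K}$. Allowing each family its own nuisance prior reduces the loss to less than one candidate.

\appendix

\section{Proofs for Design Criteria}

Write $c=c(\alpha,\delta)$ throughout this appendix.

\subsection{Universal aliasing separation}
\label{app:universal}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We begin with (iii). Fix $e=e_{F,D}$. The marginal law of $Y_1$ is
\[
\frac{1-d\,\ind\{y\in F\}}K+fd\,q_F(y)=q_F(y),
\]
and $Y_2$ is uniform and independent of $(M,Z_1,Y_1)$. Hence, for $k\in F$, the law of $Y$ given $M=k$ and $Z_1\in D$ is exactly $Q_e$.

Put $\theta=1/\max\{1,\delta/d\}$ and
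\[
p=\theta\,\mu(\cdot\mid Z_1\in D)+(1-\theta)\,\mu(\cdot\mid Z_1\notin D).
\]
Since $\delta\theta\le d$ and $\delta(1-\theta)\le1-d$, we have $p\in\cP_\delta$. A valid rule therefore satisfies $\theta\,Q_e(1-g_k)\le\alpha$ for each $k\in F$. Summing over $F$ gives
\begin{equation}
V_e^\star\ge m\bigl(1-\alpha\max\{1,\delta/d\}\bigr).
\label{eq:lower}
\end{equation}
As $d\uparrow\min\{1,\alpha/f\}$, the right side tends to $K\varphi(f)$, where
\[
\varphi(f)=f\bigl(1-\max\{\alpha,\delta f\}\bigr).
\]
Let $f^\star=1$ if $\delta\le\bar\alpha$, and $f^\star=\bar\alpha/\delta$ otherwise. Then $f^\star\in[1/2,1]$ and $\varphi(f^\star)=c$. Choose $m$ to be an integer nearest to $Kf^\star$. The function $\varphi$ is $1$-Lipschitz on $[0,1]$, so $K\varphi(m/K)\ge cK-1/2$. For rational $d$ close enough to its limit, \eqref{eq:lower} is at least $cK-1$.

For (ii), let $\bar e$ be the uniform revealed mixture of $\cA$. At every fixed $(k,z)$, the event $\{k\in F,\ z_1\in D\}$ has probability $fd<\alpha$. By symmetry, all incorrect values of $Y_1$ are equally likely. Keeping only $Y_1$ thus gives the same channel $\CK(\varepsilon)$ at every nuisance state, with $\varepsilon\le fd<\alpha$. Replacing its output by a uniform label with a suitable probability $t\in(0,1)$ gives $\CK(\alpha)$. So $e_R$ is a common garbling of $\bar e$, and every regular $U$ satisfies
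\[
U(e_R)\le U(\bar e)\le\max_{\cA}U.
\]
Now let $U$ be a Bayesian utility and let $e_0$ observe nothing. The same construction makes $e_R$ a common garbling of the revealed mixture of $\bar e$ and $e_0$ with weights $1-t$ and $t$. Therefore
\[
U(e_R)\le(1-t)\max_{\cA}U+t\,U(e_0).
\]
Every experiment has utility at least $U(e_0)$. Either $\max_\cA U>U(e_0)$, and then $U(e_R)<\max_\cA U$, or $U$ equals $U(e_0)$ on all of $\cE$.

For (i), $Y_2$ and $Z_2$ determine $M$. This gives identification at each nuisance state and
\[
I((M,Z);Y)\ge I(M;Y\mid Z)=\log K,
\]
which exceeds the full-latent EIG of $e_R$. Structural EIG and Bayes accuracy depend only on the law of $(M,Y_1)$, so by symmetry they are constant on $\cA$. Both value $e_R$ above $e_0$, and (ii) gives strict preference. Finally, if $\delta\le\bar\alpha$, then $F=[K]$ and the averaged channel from $M$ to $Y_1$ is $\CK(\varepsilon)$. It dominates $\CK(\alpha)$, and the strict EIG inequality rules out the reverse relation.
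\end{proof}

\subsection{Optimal price of a regular criterion}
\label{app:price}

\begin{lemma}[Cost of restoring validity]
\label{lem:repair}
Let $x_1,\ldots,x_K\in[0,1]$ have mean $x$. There are $t_k\in[0,1]$ with
\[
(1-t_k)\min\{1,x_k/\delta\}\le\alpha,\qquad \sum_kt_k\le cK\max\{1,x/\alpha\},
\]
where the minimum is read as $1$ if $\delta=0$. Consequently, every rule $g$ for an experiment $e$ satisfies
\begin{equation}
V_e^\star\le J_e(g)+cK\max\left\{1,\frac{\Pr\{M\notin\Gamma\}}\alpha\right\}.
\label{eq:repair}
\end{equation}
\end{lemma}

\begin{proof}
If $\delta\le\alpha$, take $t_k=1-\alpha=c$. Otherwise take
\[
t_k=\min\{1-\alpha,\ (1-\alpha\delta/x_k)_+\},
\]
with $t_k=0$ when $x_k=0$. The first inequality is immediate. For the second, it suffices to find $a,b\ge0$ with $a+b=c$ and $t_k\le a+bx_k/\alpha$ for all $k$. We may assume $x_k>0$.

If $\alpha<\delta\le1/2$, the arithmetic--geometric mean inequality gives
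\[
1-\frac{\alpha\delta}{x_k}\le(1-2\delta)+\delta\,\frac{x_k}\alpha.
\]
If $\alpha\le1/2<\delta$, it gives $1-\alpha\delta/x_k\le x_k/(4\alpha\delta)=cx_k/\alpha$.

If $1/2<\alpha<\delta$, put $w=x_k/\delta$. We claim that $t_k\le(1-\alpha)w=cx_k/\alpha$. For $w\ge1$ this follows from $t_k\le1-\alpha$. For $w<1$ it follows from
\[
(1-\alpha)w-\Bigl(1-\frac\alpha w\Bigr)=\frac{(1-w)\bigl(\alpha-(1-\alpha)w\bigr)}w\ge0.
\]

For \eqref{eq:repair}, take $x_k=P^e_{k,\mu}(1-g_k)$. Then $\rho_k(g)\le\min\{1,x_k/\delta\}$, so adding each label $k$ with probability $t_k$ yields a valid rule.
\end{proof}

We also need two standard entropy bounds. Conditioning on $\Gamma$ and on whether it contains $M$ gives the list form of Fano's inequality \cite{raginsky}:
\begin{equation}
H(M\mid Y)\le H(M\mid\Gamma)\le\log2+\log\E|\Gamma|+\Pr\{M\notin\Gamma\}\log K.
\label{eq:fano}
\end{equation}
Conversely, fix $T>1$ and report all labels of posterior probability at least $1/T$, or an arbitrary singleton if there are none. Markov's inequality for the negative log posterior probability of the true label shows that this rule has
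\begin{equation}
|\Gamma|\le T,\qquad\Pr\{M\notin\Gamma\}\le\frac{H(M\mid Y)}{\log T}.
\label{eq:threshold}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The lower bounds follow from Theorem~\ref{thm:universal}. For the upper bounds, fix a library with minimum value $v\ge1$. Its best experiment has a rule with $\E|\Gamma|=v$ and $\Pr\{M\notin\Gamma\}\le\alpha$.

That experiment has $U_{\rm set}\ge-v$. A maximizer $\hat e$ of $U_{\rm set}$ therefore has a rule with
\[
\E|\Gamma|-1+\Pr\{M\notin\Gamma\}/\alpha\le v.
\]
By \eqref{eq:repair}, $V^\star_{\hat e}\le v+1+cKv\le(cK+2)v$.

Next let $\hat e$ maximize structural EIG, so that it minimizes $H(M\mid Y)$. By \eqref{eq:fano} and $\log(2v)\le v$, its conditional entropy is at most $v+\alpha\log K$. Take $T=K/\log K\in(1,K)$. Then \eqref{eq:threshold} and \eqref{eq:repair} give
\[
V^\star_{\hat e}\le T+cK\,\frac{\log K+v/\alpha}{\log T}
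\le v\left(T+cK\,\frac{\log K+1/\alpha}{\log T}\right).\qedhere
\]
\end{proof}

\subsection{Nuisance-robust criteria}
\label{app:robust}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Take the library of Theorem~\ref{thm:universal} for tail level $1$. Replace each experiment $e$ by its averaged channel, regarded as an experiment with $|\cZ|=1$. The value of that channel at every tail level is $V_e^\star(\alpha,1)$. The uniform revealed mixture of the channels from $\cA$ can still be garbled into $e_R$. Thus (R1) and (R2) give the lower bound. It applies to $U_{\rm rob}$, which is EIG when $|\cZ|=1$.

For the upper bound, let $v$ be the minimum value in a library. Under every $\mathbf p\in\cP_\delta^K$, an optimal rule for the best experiment has expected size at most $v/\delta$ and error at most $\alpha$. By \eqref{eq:fano}, a maximizer $\hat e$ of $U_{\rm rob}$ has
\[
H_{\mathbf p}(M\mid Y)\le h:=v/\delta+\alpha\log K\qquad\text{for all }\mathbf p\in\cP_\delta^K.
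\]
Let $T=K/\log K$. For each $\mathbf p$, \eqref{eq:threshold} supplies a rule with $|\Gamma|\le T$ and error at most $h/\log T$. The error is affine in $\mathbf p$ and in the randomized rule, and both range over polytopes. By the minimax theorem, one rule $g$ with $|\Gamma|\le T$ works for all $\mathbf p$. Maximizing over each $p_k$ separately gives
\[
\frac1K\sum_k\rho_k(g)\le\frac h{\log T}.
\]
Apply the first part of Lemma~\ref{lem:repair}, at tail level $1$, to $x_k=\rho_k(g)$. Adding labels with the resulting probabilities makes $g$ valid. Hence, for $K\ge3$,
\[
\frac{V^\star_{\hat e}}v\le T+c(\alpha,1)K\,\frac{\log K+1/(\alpha\delta)}{\log T}=(c(\alpha,1)+o(1))K.\qedhere
\]
\end{proof}

\section{Proofs for Experiment Comparison}
\label{app:orders}

\subsection{Reduction to one family at a time}

A \emph{test} is a function $\phi$ of the observation with values in $[0,1]$. Define its false-inclusion cost for family $k$ by
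\[
W_k^e(\phi,p)=\frac1K\sum_{j\ne k}P^e_{j,p}(\phi).
\]
Every valid rule satisfies
\begin{equation}
\sum_kW_k^e(g_k,\mu)=J_e(g)-\Pr\{M\in\Gamma\}\le J_e(g)-1+\alpha.
\label{eq:pratt}
\end{equation}

\begin{lemma}[Assembling familywise tests]
\label{lem:assemble}
Suppose that for every $k$ and every $w\in\cP_\delta$ there is a test $\phi$ with $P^e_{k,w}(1-\phi)\le\alpha$ and $W_k^e(\phi,\mu)\le b_k$. Then $V_e^\star\le1+\sum_kb_k$.
\end{lemma}

\begin{proof}
The tests with $W_k^e(\phi,\mu)\le b_k$ form a polytope, and $P^e_{k,w}(1-\phi)$ is affine in each of $w$ and $\phi$. By the minimax theorem, one such test $\phi_k$ works for all $w\in\cP_\delta$. Include each $k$ independently with probability $\phi_k(Y)$, obtaining a set $\Gamma_0$, and report $\{1\}$ if $\Gamma_0$ is empty. This rule is valid. Its size is at most $1+|\Gamma_0\setminus\{M\}|$, whose expectation is $1+\sum_kW_k^e(\phi_k,\mu)$.
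\end{proof}

\subsection{Upper bounds}

In this subsection, $g$ is an optimal valid rule for $e'$ and $v=V^\star_{e'}$. To transport a rule or test from $e'$ to $e$ means to compose it with the relevant garbling.

\begin{proof}[Proof of Theorem~\ref{thm:orders}(i)]
Let $e\succeq_{\rm avg}e'$ and $\delta>0$. The transported rule has size $v$ and nuisance-average errors at most $\alpha$, so its Tail risks are at most $\alpha/\delta$. Use it with probability $\delta$, and report $[K]$ otherwise. The result is valid, and
\[
V^\star_e\le\delta v+(1-\delta)K\le\bigl(K-(K-1)\delta\bigr)v.
\]
This bound is trivial at $\delta=0$. Also $V_e^\star\le K(1-\alpha)v$ by \eqref{eq:trivial}. Letting $\varepsilon\uparrow\alpha$ in \eqref{eq:cyclic} gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orders}(iii)]
Fix $k$ and $w\in\cP_\delta$. Transport $g_k$ using the garbling for $p_k=w$ and $p_j=\mu$, $j\ne k$. The resulting test has $P^e_{k,w}(1-\phi)\le\alpha$ and $W_k^e(\phi,\mu)=W_k^{e'}(g_k,\mu)$. Lemma~\ref{lem:assemble} and \eqref{eq:pratt} give $V_e^\star\le v+\alpha$.
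\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:orders}(ii)]
The case $\delta=0$ follows from \eqref{eq:trivial}. Let $\delta>0$ and $e\succeq_{\rm all}e'$. Fix $k$, $w\in\cP_\delta$ and $t\in(0,1)$, and put $p=(1-t)w+t\mu\in\cP_\delta$. Transport $g_k$ using the garbling for $p$, obtaining $\phi_0$. Since $(1-t)w\le p$ and $t\mu\le p\le\mu/\delta$,
\begin{align}
(1-t)P^e_{k,w}(1-\phi_0)&\le P^e_{k,p}(1-\phi_0)=P^{e'}_{k,p}(1-g_k)\le\alpha,\notag\\
t\,W_k^e(\phi_0,\mu)&\le W_k^e(\phi_0,p)=W_k^{e'}(g_k,p)\le\frac1\delta W_k^{e'}(g_k,\mu).
\label{eq:inflate}
\end{align}
Apply Lemma~\ref{lem:assemble} to the tests $\phi=t+(1-t)\phi_0$. With \eqref{eq:pratt}, this gives
\[
V_e^\star\le1+tK+\frac{v-1+\alpha}{t\delta}.
\]
The same inequality is trivial for $t\ge1$. Minimizing over $t>0$ yields
\begin{equation}
V_e^\star\le1+2\sqrt{K(v-1+\alpha)/\delta}.
\label{eq:sqrt}
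\end{equation}
As $v-1+\alpha\le v^2$, the ratio $x=V_e^\star/v$ is at most $3\sqrt{K/\delta}$. It is also at most $K$. Therefore $x^2(1+\delta K)\le10K^2$.
\end{proof}

\subsection{The masking construction}

Use the parameters in \eqref{eq:parameters}. Fix any law $p$ on $\cZ$, and let $r=\sum_zp(z)r_z$ be the law of the decoy under $p$. Note that $r\ge u/2$.

\begin{lemma}[Simulating the decoy]
\label{lem:kernel}
There is a Markov kernel $G$ from subsets of $[K]$ to $[K]$ such that, for all $j$ and $k$,
\begin{align}
\tau_j(k):=\sum_{S\ni j}p(S)\,G(k\mid S\setminus\{j\})&\le(1-\eta)r(k)+\kappa\,\ind\{k=j\},
\label{eq:tauj}\\
\tau_\circ(k):=p(\circ)\,\E\,G(k\mid B)&\le2r(k),
\label{eq:tauo}
\end{align}
where $B$ is a uniform $(s-1)$-subset.
\end{lemma}

\begin{proof}
Put
\[
L=2\sqrt s\ge2,\qquad\sigma_k=\sum_{S\ni k}p(S),\qquad\cH=\{k:\sigma_k\ge1-1/L\}.
\]
We have $\sum_k\sigma_k\le s$, and $\sigma_k\ge1/2$ on $\cH$. Hence
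\[
|\cH|\le2s,\qquad r(k)\ge\frac{\sigma_k}{2s}\ge\frac1{L^2}\quad(k\in\cH).
\]
Draw $Z\sim p$. Let $A=Z$ if $Z\ne\circ$, and let $A$ be a fresh uniform $(s-1)$-subset otherwise. For $C\subseteq[K]$, write $X(C)=|\cH\setminus C|$. Each $k\in\cH$ is absent from $A$ with probability at most $1/L$, so $\E X(A)\le2s/L=L/2$. Define
\[
\gamma=\E\frac1{X(A)+L+1},\qquad
\beta_k=\E\frac{\ind\{k\in\cH\setminus A\}}{X(A)+L+1}.
\]
Jensen's inequality and $X\ge0$ give
\[
\frac1{2L}\le\frac1{3L/2+1}\le\gamma\le\frac1{L+1}.
\]
For $k\notin\cH$ we have $\beta_k=0$. For $k\in\cH$ we have $\beta_k\le1/(L(L+1))\le(1-\gamma)r(k)$. Moreover, $\sum_k\beta_k=1-(L+1)\gamma$. It follows that
\[
q(k)=\frac{(1-\gamma)r(k)-\beta_k}{L\gamma}
\]
is a probability vector. By its definition,
\begin{equation}
\E\frac{\ind\{k\in\cH\setminus A\}+Lq(k)}{X(A)+L+1}=(1-\gamma)r(k).
\label{eq:balance}
\end{equation}
Now define the Markov kernels
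\[
G_1(k\mid C)=\frac{\ind\{k\in\cH\setminus C\}+Lq(k)}{X(C)+L},\qquad
G(k\mid C)=(1-\kappa)r(k)+\kappa G_1(k\mid C).
\]
Comparing denominators with \eqref{eq:balance} gives
\begin{equation}
\E\,G_1(k\mid A)\le(1+1/L)\,r(k).
\label{eq:gone}
\end{equation}
Thus $\tau_\circ(k)\le\E\,G(k\mid A)\le2r(k)$, which is \eqref{eq:tauo}.

Suppose that $j\in\cH$ and $S\ni j$. Removing $j$ from $S$ increases the denominator of $G_1(k\mid S)$ by one and its numerator by $\ind\{k=j\}$. By \eqref{eq:balance},
\[
\sum_{S\ni j}p(S)\,G_1(k\mid S\setminus\{j\})\le(1-\gamma)r(k)+\gamma\,\ind\{k=j\}.
\]
Hence $\tau_j(k)\le(1-\kappa\gamma)r(k)+\kappa\ind\{k=j\}$. Since $\kappa\gamma\ge\kappa/(2L)=\eta$, this gives \eqref{eq:tauj}.

Suppose instead that $j\notin\cH$. Removing $j$ does not change $G_1$, and $\sigma_j<1-1/L$. By \eqref{eq:gone},
\[
\tau_j(k)\le\bigl[(1-\kappa)(1-1/L)+\kappa(1+1/L)\bigr]r(k)
=\Bigl(1-\frac{1-2\kappa}L\Bigr)r(k)\le(1-\eta)r(k),
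\]
where the last step uses $\kappa\le1/4$.
\end{proof}

\begin{lemma}[Completion by clear labels]
\label{lem:complete}
Suppose that each output of a channel is either a clear label, which identifies $M$, or a masked output. Suppose that a kernel on masked outputs sends their subprobability law under each $M=j$ to a measure $N_j\le P'_j$, where $(P'_j)_j$ is a channel. Then the first channel dominates $(P'_j)_j$.
\end{lemma}

\begin{proof}
The nonnegative measure $P'_j-N_j$ has mass equal to the probability of the clear label under $M=j$. On seeing that label, sample from the normalized measure.
\end{proof}

\begin{proof}[Proof of dominance and the lower bound in Theorem~\ref{thm:orders}(ii)]
Write $\ind_j$ for the point mass at $j$. Under prior $p$ and $M=j$, the ordered pair $(M',M'')$ has law
\begin{equation}
\alpha\,u\otimes r+(1-\alpha)\,\ind_j\otimes r.
\label{eq:target}
\end{equation}
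Given a masked output $(i,C)$ of $e_A$, draw $k\sim G(\cdot\mid C)$ and report $\{i,k\}$. Under $M=j$, Lemma~\ref{lem:kernel} bounds the subprobability law of $(i,k)$ as follows:
\[
\lambda\,u\otimes\tau_j+\kappa\,\ind_j\otimes\tau_\circ
\le\alpha\,u\otimes r+\kappa\,u\otimes\ind_j+2\kappa\,\ind_j\otimes r.
\]
Once order is forgotten, $u\otimes\ind_j$ has the same image as $\ind_j\otimes u\le2\,\ind_j\otimes r$. Since $4\kappa=1-\alpha$, the image of the right side is bounded by the image of \eqref{eq:target}. Lemma~\ref{lem:complete} now gives dominance under $p$.

The dominance is strict. All rows of the averaged $e_D$ channel have the same support, and garbling preserves this property. Under $e_A$, each clear label has positive probability for exactly one family.

It remains to bound the values. Reporting the observed set is valid for $e_D$, so $V^\star_{e_D}\le2$. For $e_A$, the event that $Z$ is a set containing $k$ has $\mu$-mass $(1+\delta)s/(2K)\ge\delta$. Conditioning $\mu$ on this event therefore gives a member of $\cP_\delta$. Let $\widetilde M\sim u$, and let $B$ be an independent uniform $(s-1)$-subset. Validity requires
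\[
\lambda\,\E\bigl[1-g_k(\widetilde M,B)\mid k\notin B\bigr]\le\alpha=\lambda(1-\eta).
\]
Thus $\E\,g_k(\widetilde M,B)\ge\eta(K-s+1)/K$. The state $\circ$ contributes $\kappa(1-\delta)/2$ times the law of $(\widetilde M,B)$ to $Q_{e_A}$. Also, $s-1\le2\delta K/(1+\delta)$ implies $K-s+1\ge(1-\delta)K/2$ and $s\le2(1+\delta K)$. Summing over $k$ gives
\[
V^\star_{e_A}\ge\frac{1-\delta}2\,\kappa\eta\,(K-s+1)
\ge\frac{(1-\alpha)^2(1-\delta)^2K}{256\sqrt{2(1+\delta K)}}.
\]
The stated ratio follows because $512\sqrt2<725$.
\end{proof}

\subsection{The symmetric reference}

\begin{proof}[Proof of Proposition~\ref{prop:symmetric}]
Since $e_R$ does not depend on the nuisance, $W_k^{e_R}(g_k,p)=W_k^{e_R}(g_k,\mu)$ for every $p$. The factor $1/\delta$ in \eqref{eq:inflate} can therefore be replaced by $1$, and the argument applies at $\delta=0$. With $v=1$, \eqref{eq:sqrt} becomes $V_e^\star\le1+2\sqrt{\alpha K}$.

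For the lower bound, fix $0<\beta<\alpha$ and redefine
\[
\eta=2\sqrt{\beta/K},\qquad\alpha'=\frac{\alpha K}{K-1},\qquad\lambda=\frac{\alpha'}{1-\eta}.
\]
Take $K$ large enough that $\lambda<1$ and $\eta<1/2$. Let $\cZ=\{\circ\}\cup[K]$, with $\mu(\circ)=1-1/K$ and $\mu(k)=1/K^2$. If $Z=\circ$, the experiment reports $M$ as a masked label. If $Z=M$, it reports a uniform masked label with probability $\lambda$. In all other cases it reports $M$ as a clear label.

Pointwise validity at $Z=M=k$ forces the average of $g_k$ over masked labels to be at least $1-\alpha/\lambda\ge\eta$. Hence $V^\star_e(\alpha,0)\ge\mu(\circ)K\eta=(K-1)\eta$.

We check dominance under an arbitrary prior $p$ using Lemma~\ref{lem:complete}. For family $j$, the masked law is $p(\circ)\ind_j+\lambda p(j)u$, and the target row is $(1-\alpha')\ind_j+\alpha'u$. There are three cases.

If $p(\circ)>1-\alpha'$, keep the masked label with probability $(1-\alpha')/p(\circ)$, and otherwise redraw it uniformly. The result is $(1-\alpha')\ind_j$ plus a multiple of $u$. Its mass is at most one, so it lies below the target row.

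If $p(\circ)\le1-\alpha'$ and $p(j)\le1-\eta$ for all $j$, keep the masked label unchanged.

In the remaining case, $p(k)=1-t$ for some $k$ and some $t<\eta$. Replace the masked label by $k$ with probability $a=(\eta-t)/(1-t)\le\eta$, and otherwise keep it. Each off-diagonal entry of row $k$ becomes $(1-a)\lambda(1-t)/K=\alpha'/K$. For $j\ne k$, the masked mass is at most $t$, so each off-diagonal entry of row $j$ is at most
\[
at+\frac tK\le\frac{\eta^2}{4(1-\eta)}+\frac\eta K=\frac{\beta+o(1)}K.
\]
Every diagonal entry is at most $2\eta+1/K$. For large $K$, all entries thus lie below those of the target, uniformly in $p$.

So $e\succeq_{\rm all}e_R$ and $V_e^\star(\alpha,0)\ge(2-o(1))\sqrt{\beta K}$. Letting $\beta\uparrow\alpha$ completes the proof.
\end{proof}

\end{document}
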